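# Integrating nearest-neighbor graphs for clustering: a sharp computational threshold in the number of neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view clustering methods often replace each data type by kernels supported on its $g$-nearest-neighbor graph. Park, Xu and Zhao (2021) state an exact recovery guarantee for such a method with $g\le30$, provided that each cluster is far from all the others in some data type. We ask whether it suffices that each *pair* of clusters be far apart in some data type. Our example has three scalar data types, Gaussian noise, and eight arbitrarily well separated clusters whose proportions follow a noisy parity rule. Given the neighbor lists and distances, exhaustive search clusters consistently whenever $g\to\infty$. A polynomial-time algorithm does so when $g\ge(1+\epsilon)g^*$, where

$$g^*=\frac{\log n}{3\log(9/4)}.$$

Under the standard hardness assumption for noisy 3-XOR, every polynomial-time method asymptotically misclassifies at least half of the samples when $g\le(1-\epsilon)g^*$. For uniform noise and $M\ge3$ data types, the corresponding threshold is $(1-2/M)\log n/\log(9/4)$, assuming that noisy $M$-XOR is hard. We also show, unconditionally, that the guarantee of Park et al. fails as printed for scalar Gaussian data.

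**Keywords:** Multi-omics data; Nearest-neighbor kernel; Average-case reduction

## 1 Introduction

Different molecular assays may reveal different divisions of the same patients, so disease subtypes are often sought in several data types at once. A common strategy is to build a similarity matrix from each data type and then combine the matrices (Kumar et al., 2011; Lu et al., 2016). Park et al. (2021) combine three omics data types in this way, using the nearest-neighbor kernels of Wang et al. (2017). Their Theorem 1 asserts exact recovery under sub-Gaussian noise when, for every cluster $k$,

$$\max_m\min_{k'\ne k}\|\mu_k^{(m)}-\mu_{k'}^{(m)}\|^2\quad\text{is sufficiently large},\tag{1}$$

where $\mu_k^{(m)}$ is the mean of cluster $k$ in data type $m$. The natural improvement is to exchange the maximum and the minimum. This would cover subtypes defined by combinations of markers, which are a main reason for integrating data.

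One difficulty is that a nearest-neighbor graph can break a cluster into many components. Earlier work finds that connectivity in fixed dimension takes of order $\log n$ neighbors (Brito et al., 1997; Balister et al., 2005; Maier et al., 2009). Such results do not limit an integrative method, which can use one data type to reassemble the components of another. Known computational gaps in Gaussian clustering concern weak separation in high dimension (Even et al., 2024), and multi-view block models start from graphs with conditionally independent edges (Cohen-Addad et al., 2024). Li and Schramm (2023) ask, for a different graph built from a Gaussian mixture, for lower bounds that reflect the loss of the coordinates. To our knowledge, no computational lower bound on the number of neighbors is known.

In this article, we determine that number, including its leading constant, in an explicit model with scalar data types. The computational lower bound assumes the hardness of noisy XOR. In this model the signs of the raw measurements reveal every label, so all the difficulty is created by the kernel construction. We also show that (1) itself is insufficient for a bounded number of neighbors, and we give a condition under which any diverging number suffices in polynomial time.

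## 2 Methods

### 2.1 Multi-view model

Patient $i\in[n]$ has a vector of *states* $y_i=(y_i^{(1)},\dots,y_i^{(M)})\in\{\pm1\}^M$. These vectors are drawn independently from a fixed law $\pi$, and each possible value is a cluster. The $m$th data type is

$$x_i^{(m)}=\Delta y_i^{(m)}+z_i^{(m)}.$$

The noise variables are independent of each other and of the states. They have a fixed law $\nu$ with a log-concave density on $\mathbb R$. The main cases are $N(0,1)$ and the uniform law on $[-1,1]$.

The separation $\Delta=\Delta_n$ is any sequence such that $\max_{i,m}|z_i^{(m)}|<\Delta/2$ with probability tending to one (whp). For Gaussian noise, every $\Delta\ge3\sqrt{\log n}$ qualifies.

For $M\ge3$ and $0<\theta<1$, the *parity design* is

$$\pi(y)=2^{-M}\Big(1+\theta\prod_m y^{(m)}\Big).\tag{2}$$

Any two of its clusters have means at distance $2\Delta$ in some data type. For large $\Delta$, it therefore satisfies (1) with the maximum and minimum exchanged.

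### 2.2 Nearest-neighbor kernels

Let $1\le g=o(n)$. The observation $\mathcal G_g$ lists, for each patient and data type, the $g$ nearest patients and their distances. The kernels of Park et al. vanish outside these lists, and their bandwidths are computed from listed distances. Hence all 55 kernels per data type are functions of $\mathcal G_{30}$. So is the resulting clustering, for any given tuning parameters.

Join two patients if either lists the other. A *component* is a connected component of this graph in one data type. Whp all neighbors of a patient share that patient's state, so in the proofs we compute the lists within states. Whp each component has at least $g+1$ members.

### 2.3 Computational assumption

Let $\xi$ be uniform on $\{\pm1\}^L$. A *noisy $M$-XOR equation* consists of a uniform tuple $(j_1,\dots,j_M)$ of distinct indices and a sign $w$ with conditional mean $\theta\xi_{j_1}\cdots\xi_{j_M}$. Equations are independent given $\xi$.

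**Assumption 1** (for given $M$ and $\theta$). *For every $\delta>0$, any polynomial-time algorithm given $\lfloor L^{M/2-\delta}\rfloor$ equations outputs $\pm\xi$ with probability $o(1)$.*

This is the search form of sparse learning parity with noise (Alekhnovich, 2003). Efficient recovery is possible from $O(L^{M/2}\log L)$ equations (Feldman et al., 2015). Statistical-query and sum-of-squares lower bounds support the exponent $M/2$ (Feldman et al., 2018; Kothari et al., 2017).

Algorithms may be randomized and nonuniform. As is customary in reductions to continuous models, we ignore the rounding of real numbers.

### 2.4 Algorithm

For a function $u$ on the components of one data type, let $u(i)$ be its value on the component containing $i$, and put $\bar u=n^{-1}\sum_iu(i)$. Under (2), we estimate the states in data type $m$ as follows.

1. In each other data type, split every component at random into cells of size $\ell=\lceil n^{1-2/M}\rceil$, discarding the remainder.
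2. Say that two patients *collide* if they share a cell in all these $M-1$ data types. Let $(i_t,j_t)$, $t\le T$, with $i_t<j_t$, be the colliding pairs that meet no other colliding pair.
3. For functions $u,v$ on the components of data type $m$, define
$$B(u,v)=\frac1T\sum_{t\le T}u(i_t)v(j_t)-\bar u\bar v.\tag{3}$$
4. Maximize $B(U,V)$ to accuracy $1/n$ over unit-vector-valued $U,V$, reading products as inner products. This is a semidefinite program. Choose $i_0$ uniformly and return $\hat y_i=\operatorname{sgn}\langle U(i),U(i_0)\rangle$.

The algorithm uses neither $\theta$ nor $\nu$. Step 2 adapts the birthday pairing used for planted constraint satisfaction (see Feldman et al., 2015). The analysis of Step 4 follows Guédon and Vershynin (2016).

## 3 Results

### 3.1 Evaluation metric

The *overlap* of $\hat y\in\{\pm1\}^n$ with data type $m$ is $|n^{-1}\sum_i\hat y_iy_i^{(m)}|$. An estimator based on $\mathcal G_g$ is *consistent* if it achieves overlap tending to one in probability for every $m$. It then misclassifies a vanishing fraction of patients, up to relabeling. Throughout, $\kappa=\log(9/4)$ and $\epsilon\in(0,1)$ is fixed.

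### 3.2 Choosing the number of neighbors

Theorem 1 locates the computational threshold. All proofs are in the Supplementary Material.

**Theorem 1.** *Consider the parity design (2), and let*

$$g^*=\Big(1-\frac2M\Big)\frac{\log n}{\kappa}.$$

*(a) If $g\to\infty$, a consistent estimator exists.*

*(b) If $g\ge(1+\epsilon)g^*$, the polynomial-time algorithm of Section 2.4 is consistent.*

*(c) Suppose that $\nu$ is Gaussian and $M=3$, or that $\nu$ is uniform and $M\ge3$. Under Assumption 1, if $g\le(1-\epsilon)g^*$, the overlap of every polynomial-time estimator with every data type tends to zero in probability.*

In case (c), every efficient partition into $2^M$ clusters misclassifies at least a fraction $1/2-o(1)$ whp. Otherwise one of its finitely many relabelings would have nonvanishing overlap. Thus, under Assumption 1, no efficient method based on these kernels with bounded $g$ permits the exchange in (1), however large the separation.

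The proof of (c) must produce the neighbor lists of an ordinary random sample from uniformly random XOR equations. A resemblance between the two problems would not suffice, since structured XOR instances can be easy (Błasiok et al., 2026).

The main step hides a sign by interchanging stretches of the two states. A direct interchange needs both states to have a break at the same noise value. This happens at a rate of about $(4/9)^{2g}$, which would lose a factor of two in the threshold. We instead exchange a collection of pieces whose lengths cancel exactly, and this needs only breaks at the rate $(4/9)^g$.

### 3.3 The original separation condition

Theorem 2 describes when one data type can repair the graph of another. It needs no hardness assumption.

**Theorem 2.** *Let $\pi$ be any fixed law.*

*(a) Suppose that $y^{(1)}$ is a fair sign independent of the other states. Let $\nu$ be uniform and $g\le(1-\epsilon)\kappa^{-1}\log n$, or let $\nu$ be Gaussian and $g\le(1-\epsilon)(2\kappa)^{-1}\log n$. Then the overlap of every estimator with data type 1 tends to zero in probability.*

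*(b) If $\operatorname{Cov}(y^{(m)},y^{(m')})\ne0$ for some $m'\ne m$, and $g\to\infty$, a polynomial-time estimator has overlap with data type $m$ tending to one in probability.*

*(c) If $g\ge(1+\epsilon)\kappa^{-1}\log n$, then whp the components in each data type are exactly its states.*

Take two equally likely Gaussian clusters that differ only in data type 1. For large $\Delta$, the hypotheses printed in Theorem 1 of Park et al. (2021) hold whp. By (a), their method is asymptotically no better than guessing. That statement therefore needs a further hypothesis. We have not examined its supplementary proof.

Part (b) covers another design satisfying (1), with three equally likely clusters, each singled out by its own data type. All pairwise covariances are then $-4/9$.

Under (2), any $M-1$ states are independent. Consider three Gaussian data types with $\kappa g/\log n$ tending to a limit in $(1/3,1/2)$. No estimator using two of the graphs has nonvanishing overlap, while all three give consistent clustering in polynomial time.

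## 4 Discussion

Truncating each similarity matrix before integration can preserve the cluster information while making it computationally inaccessible. For three scalar Gaussian data types with design (2), and under Assumption 1, efficient recovery begins at about $0.411\log n$ neighbors.

These results limit what a general guarantee can assert. They do not bear on the empirical findings of Park et al., whose data are high-dimensional. Moreover, for $M=3$ the threshold exceeds 30 only when $n>10^{31}$. We have not determined the Gaussian threshold for $M\ge4$, because our treatment of the Gaussian tails uses Lemma 5(b), which we prove only for $M=3$.

## Supplementary Material

### A. Upper bounds

**Lemma 1.** *In each data type, the expected number of components in excess of the number of occupied states is $O(n\sqrt g\,e^{-\kappa g})$.*

*Proof.* Sort the noise values within a state. Suppose that two consecutive values, at distance $d$, are not joined. Then each has $g$ further values within distance $d$ on its outer side.

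The function $t\mapsto\nu[t,t+d]$ is log-concave, being a convolution of log-concave functions. So the squared $\nu$-mass of the gap is at least the product of the masses spanned by the $g$ spacings on either side.

The masses of the spacings are proportional to independent standard exponential variables. The probability of this event is therefore at most $P(W^2\ge GG')$, where $W\sim\mathrm{Exp}(1)$ and $G,G'\sim\mathrm{Gamma}(g,1)$ are independent. Markov's inequality with exponent $g/3$ and Stirling's formula give

$$P(W^2\ge GG')\le\frac{\Gamma(2g/3+1)\,\Gamma(2g/3)^2}{\Gamma(g)^2}=O\big(\sqrt g\,(4/9)^g\big).$$

Sum over consecutive pairs. ∎

Theorem 2(c) follows by Markov's inequality.

Now condition on all states and on the sorted noise values within each state. This fixes the components as sets of ranks. Patients are assigned to ranks by independent uniform bijections, one for each data type and state. Suppose that a statistic $F$ depends on at most $r$ values of these bijections and changes by at most $a$ under a transposition. Exposing these values in turn, Azuma's inequality gives

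$$P(|F-EF|>t)\le2\exp\{-t^2/(2ra^2)\}.\tag{4}$$

For a function $u$ on components, let $u_\pm$ be the average of $u(i)$ over state $\pm1$. Put $\alpha(u)=(u_++u_-)/2$ and $\beta(u)=(u_+-u_-)/2$, so that $Eu(i)=\alpha(u)+\beta(u)y_i$. If the states are fair, then uniformly over sign-valued $u$,

$$\bar u=\alpha(u)+o_P(1),\qquad n^{-1}\sum_iu(i)y_i=\beta(u)+o_P(1).$$

*Proof of Theorem 1(a).* There are at most $2^{Mn/(g+1)}=e^{o(n)}$ tuples $(u_1,\dots,u_M)$ of sign-valued functions on components. By (4) with $r=Mn$ and $a=4/n$, uniformly over these tuples,

$$\frac1n\sum_i\prod_mu_m(i)-\prod_m\bar u_m=\theta\prod_m\beta(u_m)+o_P(1).$$

The true states give $\theta+o_P(1)$. Hence a maximizer of the left side has $|\beta(u_m)|\to1$ for every $m$. ∎

**Lemma 2.** *Let $B$ be a bilinear form such that $B(u,v)=a\beta(u)\beta(v)+o_P(1)$ uniformly over sign-valued $u,v$, for a constant $a\ne0$. Then Step 4 has overlap tending to one with the data type on which $u$ is defined.*

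*Proof.* Grothendieck's inequality states that the maximum absolute value of a real bilinear form over unit vectors is at most twice its maximum over signs. Thus $B(U,V)=a\langle\beta(U),\beta(V)\rangle+o_P(1)$ uniformly.

The main term has maximum $|a|$, so the computed $U$ satisfies $\|\beta(U)\|\to1$. Put $e=\beta(U)/\|\beta(U)\|$. The average of $y_i\langle U(i),e\rangle$ over each state tends to one. Hence $\|U(i)-y_ie\|<1/2$ for all but $o_P(n)$ patients, and whp for $i_0$. For these patients, $\hat y_i=y_iy_{i_0}$. ∎

*Proof of Theorem 2(b).* For $u,v$ on the components of data types $m,m'$, take $B(u,v)=n^{-1}\sum_iu(i)v(i)-\bar u\bar v$. The union bound used for Theorem 1(a) verifies the hypothesis of Lemma 2 with $a=\operatorname{Cov}(y^{(m)},y^{(m')})$. ∎

*Proof of Theorem 1(b).* By Lemma 1, each data type has $o(n^{2/M})$ components whp. So Step 1 discards $o(n)$ patients.

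Under the conditioning above, consider patients with a common state in one data type. Two given patients share a cell with probability $p=(2+o(1))\ell/n$. Three share a cell with probability $O(p^2)$. Two disjoint pairs each share a cell with probability at most $p^2(1+O(1/n))$.

Colliding patients agree in all $M-1$ other states. For each value of these states, the number of colliding pairs has mean $(1+o(1))\mu$, with a common

$$\mu\asymp n^2(\ell/n)^{M-1}\asymp n^{2/M}.$$

Its variance is $O(\mu+\mu^2/n)$, and the expected number of colliding triples is $O(\mu^2/n)=o(\mu)$. Hence $T\asymp n^{2/M}$ whp, and the retained pairs are asymptotically equidistributed over the other states.

The pairs are chosen without data type $m$. Given only the other states and data types, the $y_i^{(m)}$ are independent with means $\theta\prod_{m'\ne m}y_i^{(m')}$. So the fraction of retained pairs with states $(a,b)$ in data type $m$ is $(1+\theta^2ab)/4+o_P(1)$.

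Return to the conditioning used for (4), and fix the pairs as well. The first term of (3) has conditional mean $\alpha(u)\alpha(v)+\theta^2\beta(u)\beta(v)+o_P(1)$, uniformly in $u,v$. Apply (4) with $r=2T$ and $a=4/T$, and take a union bound over the $e^{o(T)}$ sign-valued pairs $(u,v)$. Lemma 2 then applies with constant $\theta^2$. ∎

### B. Changing the states without changing the neighbor lists

In Sections B and D,

$$g\le c\log n,\qquad N=\lceil n^\gamma\rceil,\qquad 0<\gamma<1-\kappa c.\tag{5}$$

Divide the support of $\nu$ into $2N-1$ consecutive intervals of equal mass,

$$O_1,J_1,O_2,\dots,J_{N-1},O_N.$$

Call the $O_b$ *cores* and the $J_b$ *junctions*.

For Gaussian noise, choose $1\le K<N/2$. An index $b\in[N]$ is a *tail index* if $b\le K$ or $b>N-K$. The junction $J_b$ is *active* if $K\le b\le N-K$. Obtain $\tilde\nu$ by replacing the density on each active junction by its average there. For uniform noise, put $K=0$ and $\tilde\nu=\nu$, and call every junction active.

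The Gaussian change is small. With $u=\Phi(z)$, Mills' inequality gives

$$\Big|\frac{d\log\varphi(z)}{du}\Big|=\frac{|z|}{\varphi(z)}\le\frac1{\min(u,1-u)}.$$

So $\log\varphi$ varies by at most $1/\min(b,N-b)$ on $J_b$, and $\chi^2(\tilde\nu\,\|\,\nu)=O(1/(NK))$. By Pinsker's inequality, replacing $\nu$ by $\tilde\nu$ changes the law of the whole sample in total variation by

$$O\big(\sqrt{n/(NK)}\big).\tag{6}$$

The next lemma supplies pieces whose lengths cancel. It combines sign reversal of increments, familiar from random-walk coupling (Lindvall, 1992), with the idea that a subset sum having few possible values reveals little about the subset (compare Impagliazzo and Naor, 1996).

Call $D,D'\in\mathbb Z^k$ *equivalent* if $|D_j|=|D'_j|$ for all $j$ and $\sum_jD_j=\sum_jD'_j$. In each class with nonzero first coordinate, match as many vectors with $D_1>0$ as possible to vectors with $D_1<0$. Use lexicographic order for classes with positive sum, and the negated matching for classes with negative sum. For classes with sum zero, match $D$ to $-D$.

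If $D$ is matched to $D'$, put $S(D)=\{j:D_j\ne D_j'\}$. If $D_1=0$, instead match $D$ to itself and put $S(D)=\{1\}$. In both cases,

$$1\in S(D),\qquad\sum_{j\in S(D)}D_j=0,\qquad S(\pm D)=S(\pm D').\tag{7}$$

**Lemma 3.** *Let $D_j=X_j^+-X_j^-$, where all $2k$ variables are independent and geometric with mean $1/q$. Then*

$$P(D\text{ is unmatched})\le\sqrt{2\log(4k/q+1)/k}.$$

*Proof.* Let $\mathcal F$ be generated by the class of $D$. Vectors in a class are equally likely, so the probability equals $E|E(\operatorname{sgn}D_1\mid\mathcal F)|$. By exchangeability, $k$ times this quantity is

$$E\sum_ja_j\operatorname{sgn}D_j,\qquad a_j=\operatorname{sgn}E(\operatorname{sgn}D_j\mid\mathcal F).$$

Condition on the absolute values $|D_j|$. The nonzero signs are independent and fair. The vector $(a_j)$ is determined by $\sum_jD_j$, so it takes at most $2\|D\|_1+1$ values. The sub-Gaussian maximal inequality bounds the conditional expectation by $\sqrt{2k\log(2\|D\|_1+1)}$. Finally, use Jensen's inequality and $E\|D\|_1\le2k/q$. ∎

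Let $Q_1$ be the law of $n$ independent points $(z_i,\eta_i)$, where $z_i\sim\tilde\nu$ and $\eta_i$ is an independent fair sign. The *lists* of such a configuration give each point's $g$ nearest points of the same sign, with distances.

**Lemma 4.** *Under (5), there is a polynomial-time rule assigning each point a block $b(i)\in[N]$. For each $s\in\{\pm1\}^N$ equal to one at the tail indices, there is also a $Q_1$-preserving involution $\tau_s$. They have the following properties.*

*(i) Points in $O_b$ have block $b$. Points in $J_b$ have block $b$ or $b+1$, as determined by the unlabeled configuration in $J_b$.*

*(ii) The map $\tau_s$ replaces $\eta_i$ by $s_{b(i)}\eta_i$ and keeps every point in its core or junction.*

*(iii) Outside an event of $Q_1$-probability $o(1)$, no $\tau_s$ changes the lists.*

*Proof.* **Sites.** Put $h=g+1$. Starting from the left end of each active junction, lay out consecutive *sites*. A site consists of three adjacent intervals, each of mass $4h/(3n)$. These intervals have equal length, since the density is constant.

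A site is *good* for a sign if its middle interval contains no point of that sign and each outer interval contains at least $h$. No list of that sign crosses the middle interval, because every point has $g$ closer points on its own side.

Temporarily give the sample a Poisson size with mean $n$. Goodness is then independent across sites and signs, with probability

$$q=e^{-2h/3}\,P\{\operatorname{Poi}(2h/3)\ge h\}^2\ge\frac{(4/9)^h}{e^2h}.$$

Here we used $h!\le e\sqrt h\,(h/e)^h$.

**Windows.** Put $k=\lceil32\log n\rceil$, and group the sites into consecutive *windows* of $\lceil8k/q\rceil$ sites. Within a window, let $X_1^\pm+\dots+X_j^\pm$ be the position of the $j$th good site for sign $\pm$. The window *works* if it has at least $k$ good sites for each sign and $D=X^+-X^-$ is matched. Reversing all signs in a window does not affect whether it works.

To bound the probability, extend the window by independent sites, so that the $X_j^\pm$ are geometric. By Markov's inequality, each sign has too few good sites in the window with probability at most $1/8$. For large $n$ we have $4k/q+1\le n$, so Lemma 3 bounds the probability of being unmatched by $1/4$. Windows therefore work independently with probability at least $1/2$.

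Each active junction contains at least $n^{1-\gamma-\kappa c-o(1)}$ windows. Conditioning the Poisson size to equal $n$ multiplies probabilities by $O(\sqrt n)$. Hence, under $Q_1$, whp every active junction contains a working window. Choose the first one in each.

**Blocks.** For each sign, cut the chosen window in $J_b$ at the right ends of the middle intervals of its first $k$ good sites. This gives pieces numbered $1,\dots,k+1$, each carrying only points of that sign.

Assign to block $b$ the pieces, of both signs, whose numbers lie in $S(D)$. Also assign to it all points of $J_b$ to the left of the window. Assign the remaining points of $J_b$ to block $b+1$. If $J_b$ is inactive or has no working window, assign all its points to block $b$. Assign $O_b$ to block $b$.

This proves (i). The matching can be computed by enumerating $2^k=n^{O(1)}$ sign patterns.

**The involution.** Multiply every sign by $s_{b(i)}$. Then, in each chosen window, lay the pieces of each new sign end to end in numerical order.

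If $s_b=s_{b+1}$, nothing in $J_b$ moves. Otherwise, the pieces numbered in $S(D)$ are exchanged between the two signs relative to the remaining pieces. By (7), the two exchanged collections have equal total length. So the pieces still fill the window, and those numbered $1$ and $k+1$ stay in place.

Sites that are not good move as wholes. Each site that was cut is reassembled from two outer intervals with at least $h$ points and an empty middle interval. The new difference vector is therefore one of $\pm D,\pm D'$. Earlier windows have at most undergone a complete sign reversal. By (7), the same window and the same set $S(D)$ are chosen again, and every point keeps its block. A junction with no working window also keeps that property. Thus $\tau_s$ is an involution satisfying (ii).

Split the configuration space into finitely many sets according to each point's sign and the interval of the construction that contains it. On each set, $\tau_s$ is a fixed translation combined with a fixed sign change. Points move only within intervals of constant density. Since $\tau_s$ is a bijection, it preserves $Q_1$.

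**The lists.** Suppose that every active junction has a working window. The cuts divide the points of each sign into fragments, and no list leaves its fragment. A fragment is one of the following:

- a piece numbered $2,\dots,k$;
- a stretch between two chosen windows, including the adjoining end pieces;
- an outermost stretch, including the adjoining end piece.

Because $1\in S(D)$, each fragment lies in one block or entirely in tail blocks. So $\tau_s$ translates it rigidly onto a fragment of the new configuration. This proves (iii). ∎

Each block lies within three intervals of mass $1/(2N-1)$. By Chernoff's bound, whp

$$\text{every block contains at most }2n/N\text{ points}.\tag{8}$$

*Proof of Theorem 2(a).* For uniform noise, take $\gamma=\epsilon/2$. For Gaussian noise, take $\gamma=1/2+\epsilon/4$ and $K=\lceil N/\log n\rceil$, so that (6) is $o(1)$. In both cases (5) holds.

The other data types only provide independent randomness. Generate data type 1 as $\tau_s\omega$, where $\omega\sim Q_1$ and the non-tail coordinates of $s$ are independent fair signs. By Lemma 4, this has law $Q_1$, and whp its lists are those of $\omega$. We may therefore take $\hat y$ to be independent of $s$ given $\omega$.

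Consider $n^{-1}\sum_i\hat y_i\eta_is_{b(i)}$. By (8), the tail blocks contribute $O(K/N)$. The remaining sum has conditional mean zero and variance $O(1/N)$. ∎

### C. Noisy XOR with disclosed variables

The Gaussian tails are not rearranged, so the reduction must know their signs. We show that disclosing these signs preserves hardness. An algorithm *correlates* with $\xi$ if it outputs $t\in[-1,1]^L$ such that $\langle t,\xi\rangle/L$ does not tend to zero in probability.

**Lemma 5.** *Suppose that Assumption 1 holds, and fix $\delta\in(0,1/2)$.*

*(a) No polynomial-time algorithm given $O(L^{M/2-\delta})$ equations correlates with $\xi$.*

*(b) For $M=3$, this remains true when the first $\lfloor\sqrt L\rfloor$ coordinates of $\xi$ are disclosed.*

*Proof.* (a) Put $\rho=\langle t,\xi\rangle/L$, and take $\lceil L\log^2L\rceil$ fresh equations. For an equation with first index $j$, the variable $wt_{j_2}\cdots t_{j_M}$ has mean $\theta\xi_j\rho^{M-1}+O(1/L)$. Whp every $j$ is the first index of at least $\frac12\log^2L$ equations. When $|\rho|$ is bounded below, Hoeffding's inequality shows that the signs of the resulting $L$ sums equal $\pm\xi$ whp. This contradicts Assumption 1.

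(b) Let $\mathcal H(a)$ be the assertion with $\lfloor L^a\rfloor$ disclosed coordinates. It holds for $a<0$ by (a). We show that $\mathcal H(a-\delta/2)$ implies $\mathcal H(a)$ for $0\le a\le1/2$. Finitely many steps then give $\mathcal H(1/2)$.

We are given a source instance with secret $\tilde\xi$ and $\lfloor L^{a-\delta/2}\rfloor$ disclosed coordinates. We construct a target instance with $r=O(L^{3/2-\delta})$ equations and disclosed set $R=\{1,\dots,\lfloor L^a\rfloor\}$.

Draw $r$ independent uniform triples. Each triple with exactly one index in $R$ defines an edge between its other two indices. Call the components of the resulting graph on $[L]\setminus R$ *groups*.

Any $j$ specified edges are all present with probability at most $(\lambda/L)^j$, where

$$\lambda=O(r|R|/L^2)=O(L^{a-1/2-\delta})=O(L^{-\delta}).$$

Put $d=\lceil2/\delta\rceil$. The expected number of trees with $d$ edges is $O(L\lambda^d)=o(1)$. So whp every group has at most $d$ members. Counting paths shows that the expected number of pairs in a common group is $O(L\lambda)$.

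Call a triple *degenerate* if it has exactly two indices in $R$, or if it avoids $R$ and has two indices in one group. In either case, mark the group of its remaining index. The expected number of degenerate triples is

$$O(r|R|^2/L^2+r\lambda/L)=O(L^{a-\delta}).$$

So whp there are fewer than $L^{a-\delta/2}$ marked groups. Choose an injection $\iota$ from groups to $[L]$ that sends marked groups to disclosed source coordinates.

Draw independent fair signs $\zeta_j$. Define $\xi_j=\zeta_j$ for $j\in R$, and $\xi_j=\zeta_j\tilde\xi_{\iota(G)}$ for $j$ in group $G$. The vector $\xi$ is uniform and independent of the triples. We know its product over every triple that meets $R$ or is degenerate, so we can generate those equations ourselves.

Given these triples, the remaining ones are independent and uniform among triples that meet three different groups. Regenerate them as follows. Give each coordinate $j$ a list of $d$ slots, containing the members of $\iota^{-1}(j)$, if any, and otherwise empty. Read a source equation and choose a uniform slot for each of its indices. Reject if a chosen slot is empty. Otherwise output the three members, and multiply $w$ by their three signs $\zeta$.

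An accepted equation has exactly the required law. The acceptance probability is at least $1/(2d^3)$ for large $L$. Thus $O(L^{3/2-\delta})$ source equations suffice whp.

Given an output $t$ for the target instance, put $\tilde t_{\iota(G)}=d^{-1}\sum_{j\in G}\zeta_jt_j$, with zeros elsewhere. Then $\langle\tilde t,\tilde\xi\rangle=d^{-1}\langle t,\xi\rangle+O(|R|)$. Correlation with $\xi$ therefore gives correlation with $\tilde\xi$. ∎

### D. The reduction

Let $s=(s_{m,b})\in\{\pm1\}^{M\times N}$ equal one at the tail indices, and apply $\tau_s$ separately in each data type. A *partite equation* consists of independent uniform $b_1,\dots,b_M\in[N]$ and a sign $w$ with conditional mean $\theta\prod_ms_{m,b_m}$.

Let $P$ be the law of the noise values and states under (2), with noise $\tilde\nu$. Relative to $Q=Q_1^{\otimes M}$, it has density

$$\prod_i\Big(1+\theta\prod_my_i^{(m)}\Big).\tag{9}$$

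Rejection sampling is a standard tool in average-case reductions (Brennan et al., 2018). Here the blocks depend on the sample, so we draw the junction points first and attach them to patients afterwards.

**Lemma 6.** *Under (5), there is a procedure that does not know $s$ and outputs a configuration $\omega$ with the following properties, uniformly in $s$. The law of $\tau_s\omega$ is within $o(1)$ of $P$ in total variation. Whp the procedure reads at most $n\log n$ partite equations and runs in polynomial time.*

*Proof.* **Construction.** For each patient, draw $A_i\subseteq[M]$ by including each index independently with probability $(N-1)/(2N-1)$. These are the data types in which the patient will lie in a junction.

For each $m$, draw $\#\{i:m\in A_i\}$ independent *tokens*. A token is a point from $\tilde\nu$ conditioned to lie in a junction, together with a fair sign. By Lemma 4(i), the blocks of all tokens can now be computed.

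Process the patients in decreasing order of $|A_i|$, breaking ties by index. At any stage, let $R_m$ be the number of unused tokens in data type $m$, and let $H_m$ be the largest number of them in one block. For patient $i$, repeat the following until acceptance.

1. Read a new equation $(b_1,\dots,b_M,w)$.
2. For each $m\in A_i$, select one unused token of block $b_m$, giving each probability $1/H_m$. With the remaining probability, reject the attempt.
3. For each $m\notin A_i$, draw a point from $\nu$ conditioned on $O_{b_m}$, with a fair sign.
4. Accept if the product of the $M$ signs equals $w$. In that case, assign the points to patient $i$ and mark the selected tokens as used.

**Distribution.** Without the test in Step 4, tokens would be assigned uniformly without replacement, and the output would have law $Q$.

Put $y_i^{(m)}=s_{m,b_m}\eta_i^{(m)}$. The test is passed with probability $(1+\theta\prod_my_i^{(m)})/2$. Hence $\omega$ has density

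$$\prod_i\frac{1+\theta\prod_my_i^{(m)}}{Z_i}$$

relative to $Q$, where $Z_i$ normalizes the draw for patient $i$. If $A_i\ne[M]$, one of the signs is fresh and fair, so $Z_i=1$. Otherwise

$$Z_i=1+\theta\prod_m\bar y_{m,i},$$

where $\bar y_{m,i}$ averages $y_j^{(m)}$ over patients $j$ with $m\in A_j$ who were not processed before $i$.

The map $\tau_s$ preserves $Q$ and every $A_i$, and it replaces $\eta$ by $y$. By (9), the law of $\tau_s\omega$ has density $\prod_iZ_i^{-1}$ relative to $P$.

Under $P$, the states in a single data type are independent fair signs, independent of the sets $A_i$. Whp, for each $m$, at least $n/2^{M+1}$ patients have $A_j=\{m\}$. These patients enter every average $\bar y_{m,i}$ above. Hoeffding's inequality then gives $\max|\bar y_{m,i}|\le n^{-1/2}\log n$ whp. Since $M\ge3$,

$$\sum_i|Z_i-1|\le n^{1-M/2}\log^Mn=o(1).$$

The density thus tends to one in $P$-probability, which implies convergence in total variation.

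**Cost.** Given the sets $A_i$, the tokens and all accepted values, the number of attempts for patient $i$ is geometric with mean

$$\frac2{Z_i}\prod_{m\in A_i}\frac{NH_m}{R_m},\qquad Z_i\ge1-\theta.$$

Under $P$, given the sets $A_i$, the junction indices are independent and uniform. A block meets at most two junctions. By Chernoff's bound, whp $H_m=O(R_m/N+\log n)$ at every stage. The junction counts are unchanged by $\tau_s$, so this also holds whp for the procedure.

While $|A_i|\ge2$, we have $R_m\ge n/2^{M+1}$, and the mean number of attempts is $O(1)$. The patients with $A_i=\{m\}$ contribute at most

$$\sum_{j=1}^nO\Big(1+\frac{N\log n}{j}\Big)=O(n+N\log^2n)=O(n).$$

Those with $A_i=\varnothing$ also contribute $O(n)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1(c).* Put $\kappa c=(1-\epsilon)(1-2/M)$, and choose $2/M<\gamma<1-\kappa c$. Let $L=MN$. Then $n\log n=O(L^{M/2-\delta})$ for some $\delta\in(0,1/2)$.

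In the Gaussian case, where $M=3$, take $K=\lfloor\sqrt N/4\rfloor$. Since $n=o(N^{3/2})$, the error (6) is $o(1)$. There are $6K\le\sqrt L$ tail indices across the three data types.

Take an XOR instance as in Lemma 5, using part (b) in the Gaussian case. Index its variables by $(m,b)$ so that all tail variables are disclosed. Keep the equations whose $m$th index belongs to data type $m$ for every $m$. Each equation is kept with probability at least $M^{-M}$. Multiply each $w$ by the values of the tail variables in its equation. The results are partite equations for the vector $s$ that equals $\xi$ away from the tails and one on the tails.

Run the procedure of Lemma 6, stopping if it needs more than $n\log n$ equations. Give the lists of $\omega$ to the proposed estimator, and put $y_i^{(m)}=s_{m,b_m(i)}\eta_i^{(m)}$.

The event that $\tau_s$ preserves the lists is invariant under this involution. Each data type has law $Q_1$ under $P$. So Lemmas 4 and 6 show that whp the lists of $\omega$ equal those of $\tau_s\omega$, and that (8) holds. Together with (6), this shows that the joint law of the estimator's input and $y$ is within $o(1)$ of the law of $(\mathcal G_g,y)$ in the model.

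Suppose that the output $\hat y$ has nonvanishing overlap with data type $m$. For non-tail $b$, define

$$t_{m,b}=\frac N{2n}\sum_{i:\,b_m(i)=b}\hat y_i\eta_i^{(m)},$$

and set all other coordinates to zero. By (8), clipping to $[-1,1]$ has no effect whp. Moreover,

$$\frac{\langle t,\xi\rangle}{L}=\frac1{2Mn}\sum_i\hat y_iy_i^{(m)}+O(K/N).$$

Thus a polynomial-time algorithm, with $n$ and $g$ supplied as advice, correlates with $\xi$. This contradicts Lemma 5. ∎

## References

Alekhnovich M (2003). More on average case vs approximation complexity. *FOCS*.

Balister P, Bollobás B, Sarkar A, and Walters M (2005). Connectivity of random k-nearest-neighbour graphs. *Advances in Applied Probability*, 37:1–24.

Błasiok J, Lou P, Rosen A, and Sudan M (2026). Expanders meet Reed–Muller: easy instances of noisy k-XOR. arXiv:2604.04188.

Brennan M, Bresler G, and Huleihel W (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

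Brito MR, Chávez EL, Quiroz AJ, and Yukich JE (1997). Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Statistics & Probability Letters*, 35:33–42.

Cohen-Addad V, d'Orsi T, Lattanzi S, and Nasser R (2024). Multi-view stochastic block models. arXiv:2406.04860.

Even B, Giraud C, and Verzelen N (2024). Computation-information gap in high-dimensional clustering. *COLT*.

Feldman V, Perkins W, and Vempala S (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NIPS*.

Feldman V, Perkins W, and Vempala S (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47:1294–1338.

Guédon O and Vershynin R (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Impagliazzo R and Naor M (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216.

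Kothari PK, Mori R, O'Donnell R, and Witmer D (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Kumar A, Rai P, and Daumé H (2011). Co-regularized multi-view spectral clustering. *NIPS*.

Li S and Schramm T (2023). Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.

Lindvall T (1992). *Lectures on the Coupling Method*. Wiley.

Lu C, Yan S, and Lin Z (2016). Convex sparse spectral clustering: single-view to multi-view. *IEEE Transactions on Image Processing*, 25:2833–2843.

Maier M, Hein M, and von Luxburg U (2009). Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theoretical Computer Science*, 410:1749–1764.

Park S, Xu H, and Zhao H (2021). Integrating multidimensional data for clustering analysis with applications to cancer patient data. *Journal of the American Statistical Association*, 116:14–26.

Wang B et al. (2017). Visualization and analysis of single-cell RNA-seq data by kernel-based similarity learning. *Nature Methods*, 14:414–416.
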